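# A Conditional Threshold for the Cost of Constructing Abstract Representations of Constraint Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, You and Yuan represent a constraint atom by the maximal intervals in its collection of admissible solutions. They construct this representation in time quartic in the number $m$ of solutions and ask for better algorithms. Classical methods lower the exponent to $\alpha=\log_2 3$, and the output can be about that large. We ask whether a small output can be found faster.

Let $p$ be the number of intervals. Up to factors polynomial in the number of atoms, we give an algorithm with running time $mp^{2-2/\alpha}$. Its exponent is below $\alpha$ whenever $p\le m^\beta$ for a fixed $\beta<\alpha/2\approx0.792$. We show that this threshold is exact, assuming that Max-$k$-SAT with $N$ variables and $N^{1+c}$ clauses, for any $c>0$, needs time approaching $2^N$ as $k$ grows. Under this assumption, exponent $\alpha$ is necessary even for counting the intervals when $p\le m^{\alpha/2}$, and even for deciding whether $p\le m$. Under the more established hypothesis that Max-3-SAT needs time $2^{N-o(N)}$, exponent $8/7$ is necessary when $p\le m$. The results apply equally to generating the prime implicants of a Boolean function from its minterms.

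## 1 Introduction

Answer set programs use constraint atoms to express aggregates and other conditions on sets. A constraint atom, or c-atom, is a pair $A=(A_d,A_c)$ consisting of a finite domain of atoms and a collection of admissible subsets of that domain. Shen, You and Yuan (2009) replace $A_c$ by the collection $A_c^*$ of maximal intervals contained in it. Their generalized Gelfond-Lifschitz transformation, their translation to normal programs and their dependency graph are all defined from this *abstract representation*. Constructing it is therefore the first step in each application.

Write $n=|A_d|$, $m=|A_c|$, $p=|A_c^*|$ and $\alpha=\log_2 3$. Shen et al. construct $A_c^*$ in time $O(m^4n^2)$. They ask for faster constructions, and they ask whether $p\le m$ always holds.

In the worst case, both questions have classical answers, because the members of $A_c^*$ are the prime implicants of $A$. The Quine–McCluskey method finds them in time $m^\alpha n^{O(1)}$. Some functions have $\Omega(3^n/n)$ prime implicants (Dunham and Fridshal 1959; Chandra and Markowsky 1978). Thus $p\le m$ can fail, and writing the output can already require exponent $\alpha$.

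That argument says nothing about the c-atoms for which the representation was designed, namely those with small $p$. For instance, the tautology $(D,2^D)$ has a single maximal interval, yet the Quine–McCluskey method visits all $3^{|D|}$ intervals. One would hope for an algorithm whose time is nearly linear in $m+p$.

We give evidence that no such algorithm exists, and we locate the output size at which savings in the exponent stop. The lower bounds rest on two hypotheses stated in Section 2. Hypothesis S concerns Max-$k$-SAT with slightly more than linearly many clauses, and Hypothesis D concerns unrestricted Max-3-SAT. Our contributions are as follows.

- We construct $A_c^*$ in time $mp^{2-2/\alpha}n^{O(1)}$. This result is unconditional.
- Under Hypothesis S, an exponent below $\alpha$ is achievable on the c-atoms with $p\le m^\beta$ if and only if $\beta<\alpha/2$. In particular, the Quine–McCluskey exponent is then optimal even for outputs polynomially smaller than the input.
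- Under Hypothesis D, exponent $8/7$ is necessary when $p\le m$, and exponent $\alpha$ is necessary when $p\le m^{7\alpha/8}$.
- Deciding whether a given c-atom satisfies $p\le m$ requires exponent $\alpha$ under Hypothesis S, and exponent $8/7$ under Hypothesis D.

Section 2 fixes notation. Section 3 gives the algorithm, and Section 4 states the lower bounds. Sections 5 and 6 develop the two parts of the reduction. Section 7 discusses related work, and Section 8 concludes. All proofs are in the Appendix.

## 2 Preliminaries

A c-atom is given by listing $A_d$ and all members of $A_c$. We identify it with the Boolean function on $A_d$ whose models are the members of $A_c$. The notation $O^*$ hides factors polynomial in $n$. Logarithms are to base 2.

A *term* is a consistent set of literals, read as a conjunction. Its models form a *cube*. The prefixed power set $W\uplus V=\{W\cup X:X\subseteq V\}$ of Shen et al. is the cube of the term $W\cup not\,(A_d\setminus(W\cup V))$.

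A term is an *implicant* of $A$ if its cube is contained in $A_c$. It is *prime* if no proper subset of it is an implicant. Thus $A_c^*$ consists of the cubes of the prime implicants, which we call *primes*. If two terms clash on exactly one atom, their *consensus* is their union with the two clashing literals removed.

Max-$k$-SAT asks for the largest number of simultaneously satisfiable clauses in a set of clauses of width at most $k$ over $N$ variables.

**Hypothesis S.** For every $\delta>0$ there is a $k$ such that, for every $c>0$, Max-$k$-SAT with at most $N^{1+c}$ clauses cannot be solved in time $O(2^{(1-\delta)N})$.

**Hypothesis D.** For no $\delta>0$ can Max-3-SAT be solved in time $O(2^{(1-\delta)N})$.

Hypothesis D is the Max-3-SAT hypothesis of fine-grained complexity (see Lincoln et al. 2018; Esmer et al. 2024). Hypothesis S is a variant formulated for this paper.

We do not use the Strong Exponential Time Hypothesis for bounded clause width, in view of the recent refutations of the Exponential Time Hypothesis discussed by the MIT Hardness Group et al. (2026). By their account, randomized time $2^{\ell/(\log \ell)^a}$ for CNF formulas of length $\ell$ is attainable for $a<1/2$ and open for $a\ge1/2$. Such bounds exceed $2^N$ when $\ell=N^{1+c}$. We know of no refutation of S or D.

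Our reductions are deterministic. They also apply to bounded-error algorithms if the hypotheses are read in that sense.

## 3 Constructing Abstract Representations

We first recall that the abstract representation may be larger than the original one.

**Example 3.1.** Let $|A_d|=4$, and let $A_c$ consist of the sets of size one or two. Then $m=10$. The maximal intervals are the sets $\{a\}\uplus\{b\}$ with $a\ne b$, so $p=12$.

The following bound is known (see Section 7).

**Lemma 3.1.** *A c-atom has at most $m^\alpha$ implicants. All its implicants, and hence all its primes, can be listed in time $O^*(m^\alpha)$.*

To do better for small $p$, we split $A_c$ into small pieces and apply Lemma 3.1 to each piece. The primes of the pieces are then combined by consensus. The implicants already stored for the pieces let us test the resulting candidates cheaply.

**Theorem 3.2.** *The abstract representation of a c-atom can be constructed in time*
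$$O^*\big(\min\{m^\alpha,\ m\,p^{2-2/\alpha}\}\big).$$
*The value of $p$ need not be known in advance.*

For $p\le m^\beta$, the second bound has exponent $1+\beta(2-2/\alpha)$. This is below $\alpha$ exactly when $\beta<\alpha/2$.

## 4 Lower Bounds for Compact C-Atoms

Our main result holds even for algorithms that only report the size of the abstract representation.

**Theorem 4.1.** *Let $\beta>0$ and $\theta\ge1$. Suppose an algorithm computes $|A_c^*|$ for every c-atom and takes time $O^*(m^\theta)$ whenever $p\le m^\beta$.*

1. *If $\theta<\min\{\alpha,2\beta\}$, then Hypothesis S is false.*
2. *If $\theta<\min\{\alpha,8\beta/7\}$, then Hypothesis D is false.*

Together with Theorem 3.2, this gives the threshold.

**Corollary 4.2.** *Assume Hypothesis S, and let $\beta>0$. An algorithm that constructs $A_c^*$, and runs in time $O^*(m^\theta)$ for some $\theta<\alpha$ on all c-atoms with $p\le m^\beta$, exists if and only if $\beta<\alpha/2$.*

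The normal program translation of Shen et al. has one rule for each member of $A_c^*$, so the same lower bounds apply to computing it.

One might try to test first whether the abstract representation will be compact. Under Hypothesis S, this test has the same exponent as the construction itself.

**Theorem 4.3.** *Suppose that $|A_c^*|\le|A_c|$ can be decided in time $O^*(m^\theta)$. If $\theta<\alpha$, then Hypothesis S is false. If $\theta<8/7$, then Hypothesis D is false.*

The reduction has two parts. Section 5 turns a constraint system on about $N$ bits into a c-atom on about $N/\alpha$ atoms. When the system is unsatisfiable, this c-atom has few primes, provided the system has a property that we call visibility. Section 6 obtains that property from Max-SAT instances.

## 5 Representing Constraint Systems by C-Atoms

Fix $k\ge2$. In Sections 5 and 6 and their proofs, $N$ is sufficiently large, and asymptotic notation may depend on $k$ and other fixed parameters. Put
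$$s=\Big\lfloor\frac{\log N}{10k}\Big\rfloor,\qquad G=\mathbb F_2^s,\qquad w=\lceil N/2^s+N^{0.6}\rceil .$$
Then $2^{sk}\le N^{0.1}$, $2^sw=N+o(N)$ and $ws^2=o(N)$.

For $u\in G$, let $|u|$ be its Hamming weight and $\bar u$ its bitwise complement. Let $G^+=\{u:u_1=0\}$.

**Definition 5.1.** A *system* has $w$ Boolean variables $x_{u,1},\dots,x_{u,w}$ for each $u\in G$, called *chunk* $u$. Each constraint depends on a nonempty set of at most $k$ chunks, its *scope*, and can be evaluated in time $N^{O(1)}$. There is at most one constraint per scope.

A *view* is a subset of $G$ containing exactly one member of each pair $\{u,\bar u\}$. For $\gamma>0$, a system is *$\gamma$-visible* if it comes with a list of $v$ views, where $s\le v\le s^2$, such that every scope is contained in at least $\gamma v$ of them. Repeated entries of the list count as different views.

### 5.1 Storing two chunks in one term

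There are $3^b$ terms over $b$ atoms. We need to use nearly all of this capacity, with one chunk readable from the positive literals alone and another from the negative literals alone. The next lemma is a zero-error form of a known coding theorem for the Blackwell broadcast channel (Gel'fand 1977; Marton 1979).

**Lemma 5.1.** *In time $2^{O(w)}$ one can construct an integer $b=(2/\alpha+o(1))w$, a family $\mathcal K$ of nonempty subsets of $\{1,\dots,b\}$ of equal size, and maps $\chi^+,\chi^-:\mathcal K\to\{0,1\}^w$ with the following property. For all $a,a'\in\{0,1\}^w$ there are disjoint $X,Y\in\mathcal K$ with $\chi^+(X)=a$ and $\chi^-(Y)=a'$.*

Give each pair $\{u,\bar u\}$ its own *block* of $b$ atoms. The total number of atoms is
$$n_0=2^{s-1}b=N/\alpha+o(N).$$
For $u\in G^+$, a *code term* for $u$ is a set $X\in\mathcal K$ of positive literals in this block, and its *value* is $\chi^+(X)$. A code term for $\bar u$ is a set $not\ Y$ in the same block, with $Y\in\mathcal K$, and its value is $\chi^-(Y)$.

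### 5.2 Absorbing the non-solutions

Consider a $\gamma$-visible system. Distribute the blocks as evenly as possible among the views, and say that a view *owns* the blocks it receives.

**Definition 5.2.**

1. A *filling* of a view is a consistent union of code terms, one for each of the two chunks of each block that the view owns.
2. A *violation* is a union of code terms, one for each chunk in the scope $J$ of a constraint, whose values violate that constraint. It *serves* a view if the view contains $J$ and owns none of the blocks of the chunks in $J$.
3. The *certificates* of a view are its fillings and the violations serving it.

Let $F_\nu$ be the disjunction of the certificates of view $\nu$, and let $F=\bigwedge_\nu F_\nu$.

A scope lies in a view, so its chunks are in different blocks and every violation is consistent. Every violation serves at least $\gamma v-k$ views.

**Lemma 5.2.** *A term is an implicant of $F$ if and only if it contains a certificate of every view.*

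Every encoded assignment of the system is therefore an implicant. If the assignment violates a constraint, one short violation replaces the fillings of roughly a $\gamma$ fraction of the views. The primes arising from non-solutions thus retain only about a $1-\gamma$ fraction of the assignment, and so there are few of them.

**Theorem 5.3.** *Given a $\gamma$-visible system, the truth table of $F$ can be computed in time $2^{N/\alpha+o(N)}$. In time $2^{(1-\gamma)N+o(N)}$ one can compute a number $p_0\le2^{(1-\gamma)N+o(N)}$ such that:*

1. *if the system has no solution, then $F$ has exactly $p_0$ primes;*
2. *if the system has a solution, then $F$ has more than $p_0$ primes.*

## 6 Making Constraints Visible

A random view contains $k$ unrelated chunks with probability $2^{-k}$. To reach the threshold we need visibility close to $1/2$ for every $k$. We obtain it by rewriting the instance until the chunks of each constraint are close together in $G$.

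**Example 6.1.** Suppose that we guess the sum $\sigma=x_1+\dots+x_L$. Then
$$\sum_i x_iy_i=\sigma\sum_i y_i-\sum_{i\ne j}x_jy_i .$$
The guess costs about $\log L$ bits and removes all $L$ products $x_iy_i$. It can be enforced by adding a large multiple of $(\sigma-\sum_ix_i)^2$.

Now suppose that each pair $x_i,y_i$ occupies opposite corners of one face of $G$, and that the $x_i$ are spread out in this face. Then the new products $x_jy_i$ and $x_ix_j$ all join chunks that are closer than the original pairs. The polynomial becomes denser but more local.

Repeating this step gives the first theorem below. In both theorems, $\Phi$ is a multilinear polynomial in $N$ Boolean variables with integer coefficients of absolute value $N^{O(1)}$. We say that $\Phi$ *reduces* to a list of systems if $\Phi$ has a Boolean zero exactly when one of the systems has a solution.

**Theorem 6.1.** *For every $k\ge2$ and $0<\gamma<1/2$ there is a $c>0$ such that every $\Phi$ of degree at most $k$ with at most $N^{1+c}$ monomials reduces, in time $2^{o(N)}$, to $2^{o(N)}$ systems that are $\gamma$-visible.*

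Without a bound on the number of monomials, we only remove complementary pairs from the scopes and use random views.

**Theorem 6.2.** *Let $k=3$ and $0<\gamma<1/8$. Every $\Phi$ of degree at most three reduces, in time $2^{o(N)}$, to $2^{o(N)}$ systems that are $\gamma$-visible.*

## 7 Related Work

Generating primes from minterms goes back to Quine (1952) and McCluskey (1956). Strzemecki (1992) studied algorithms polynomial in the number of minterms. For truth tables, Udovenko (2023) gives an implementation with $O(n3^n)$ bit operations and discusses the sparse case. The largest number of cubes of each dimension in a set of given size was determined by Bollobás and Leader (1990) and Bollobás and Radcliffe (1990); see also Simon (2024). The count in Lemma 3.1 is a coarse form of these results.

Consensus is due to Blake (1937), and combining the primes of two cofactors is standard in logic minimization (Brayton et al. 1984). Theorem 3.2 balances this technique against tabulation. The lower bounds we know for minterm input come from the size of the output, as in Chandra and Markowsky (1978). We are not aware of an earlier bound for this input format, even a conditional one, that is polynomially larger than $m+p$.

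Several ingredients of the reduction have precedents. The proof of Lemma 5.1 is Marton's (1979) binning argument. Splitting a Max-SAT objective among groups of variables and guessing each contribution follows Williams (2005). Squaring is used to express linear equations by pairwise terms in Abboud et al. (2014). Letting one sum serve many requests resembles coded caching (Maddah-Ali and Niesen 2014), and the geometry of Example 6.1 resembles the induced matchings of Alon et al. (2013). To our knowledge, the absorption construction of Section 5.2 and the localization in Theorem 6.1 are new.

## 8 Conclusions and Future Work

The quartic construction of Shen et al. can be replaced by one with exponent $\log_2 3$. The exponent can be lowered further when the output has size at most $m^\beta$ with $\beta<\frac12\log_2 3$. Under Hypothesis S, it cannot be lowered at or beyond that threshold. Under either hypothesis, the abstract representation cannot be constructed in time nearly linear in the combined size of input and output.

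Two questions remain. Below the threshold our bounds do not meet: under Hypothesis S, the exponent lies between $\max\{1,2\beta\}$ and $1+\beta(2-2/\alpha)$. We also do not know whether the exact threshold follows from Hypothesis D, or from the hardness of CNF satisfiability with unbounded clause width.

## Appendix A. Proofs of Theorems and Lemmas

**Proof of Lemma 3.1.** We use induction on $n$; the case $n=0$ is trivial. Split the models according to one atom into sets of sizes $x\ge y$. The implicants mentioning this atom number at most $x^\alpha+y^\alpha$. Each remaining implicant determines a distinct cube in the smaller set, so there are at most $y^\alpha$ of these. Since $(x+y)^\alpha-x^\alpha$ is nondecreasing in $x$, it is at least $(2^\alpha-1)y^\alpha=2y^\alpha$. The total is therefore at most $(x+y)^\alpha$.

To list the implicants, start with the models and proceed by decreasing term length, storing the terms in a trie. For each stored term and each of its literals, look up the term with that literal complemented. If it is present, store the term with that literal removed. A term is prime exactly when all its lookups fail. The work per implicant is polynomial in $n$. □

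**Proof of Theorem 3.2.** Assume $m\ge1$, and store the models in a binary trie of depth $n$. For a node $z$, let $Q_z$ be the cube given by its prefix, and let $S_z=A_c\cap Q_z$. Every maximal cube of $S_z$ is the intersection of $Q_z$ with a maximal cube of $A_c$. Hence $S_z$ has at most $p$ primes.

Fix $g\ge1$. Call $z$ *heavy* if $|S_z|>g$. If the root is not heavy, apply Lemma 3.1 to $A$. Otherwise, call a non-heavy child of a heavy node a *piece*. There are at most $nm/g$ heavy nodes and at most $2nm/g$ pieces, and the pieces partition $A_c$. List and store all implicants of every piece. In either case the time so far is $O^*(mg^{\alpha-1})$.

Let $z$ be heavy and $C$ a cube. For each piece $y$ below $z$, one lookup tells whether $C\cap Q_y$ is a nonempty cube contained in $S_y$. We have $C\subseteq S_z$ exactly when the sizes of the intersections passing this test sum to $|C|$. Thus, up to a polynomial factor in $n$, testing whether a term is an implicant of $S_z$ takes time proportional to the number of pieces below $z$. Testing primality needs at most $n+1$ such tests.

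Process the heavy nodes from the bottom up. A prime of $S_z$ that mentions the branching atom is a prime of a child. If it does not mention that atom, its two halves lie in primes of the two children. The consensus of those primes is an implicant of $S_z$ whose cube contains the given one, so the two are equal. There are therefore at most $p^2+2p$ candidates to test at $z$.

Nodes of equal depth have disjoint sets of pieces below them. The total time is
$$O^*(mg^{\alpha-1}+p^2m/g).$$
Run this procedure in parallel for $g=1,2,4,\dots,2^n$, and stop when one run finishes. The last choice takes time $O^*(m^\alpha)$. If $mp^{2-2/\alpha}<m^\alpha$, then $p^{2/\alpha}<m$, so some choice of $g$ is within a factor two of $p^{2/\alpha}$. That run takes time $O^*(mp^{2-2/\alpha})$. □

**Proof of Lemma 5.1.** We first build a small code. Let $r$ be a large multiple of three, and put
$$q=\lfloor\alpha r/2-2\log(r+1)\rfloor,\qquad Q=2^q .$$
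Take two copies of the family of $(r/3)$-subsets of $\{1,\dots,r\}$, and join disjoint sets. This bipartite graph has $r!/((r/3)!)^3\ge3^r/(r+1)^2$ edges. Its degree is at most $2^{2r/3}\le Q$.

Color all vertices independently and uniformly with strings in $\{0,1\}^q$. Fix colors $a,a'$, and let $Z$ count the edges with left color $a$ and right color $a'$. Then $\mu=\mathbb EZ\ge(r+1)^2$.

Janson's inequality (Janson et al. 2000, Theorem 2.14) applies to a count $Z$ of prescribed sets contained in a random set whose elements are chosen independently. It gives $\Pr[Z=0]\le\exp(-\mu^2/(2\bar\Delta))$. Here $\bar\Delta$ sums the probability that both sets occur, over all ordered pairs of intersecting prescribed sets, including equal ones. In our case the degree bound gives $\bar\Delta\le3\mu$. Hence some color pair is missed with probability at most $Q^2e^{-\mu/6}<1$.

Take $r=3\lceil(\log\log w)/3\rceil$. A coloring that misses no pair can be found by exhaustive search in time $2^{o(w)}$. Use $\lceil w/q\rceil$ disjoint copies of $\{1,\dots,r\}$, so that $b=r\lceil w/q\rceil=(2/\alpha+o(1))w$. Let $\mathcal K$ consist of the sets with $r/3$ elements in each copy. Define $\chi^+$ and $\chi^-$ by concatenating the left and right colors, respectively, and keeping the first $w$ bits. The required disjoint sets can be chosen separately in each copy. □

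**Proof of Lemma 5.2.** A term implies $F$ exactly when it implies every $F_\nu$. A term containing a certificate of $\nu$ clearly implies $F_\nu$.

Conversely, suppose that $\tau$ contains no certificate of $\nu$. Since it contains no filling, some block owned by $\nu$ has a chunk $u$ for which $\tau$ contains no code term. Extend $\tau$ to an interpretation as follows.

- In that block, make every unassigned literal of the sign used by $u$ false.
- In each block not owned by $\nu$, take the chunk that belongs to $\nu$, and make every unassigned literal of its sign false.
- Assign the remaining atoms arbitrarily.

No code term for $u$ is true, so no filling of $\nu$ is true. A violation serving $\nu$ uses only the blocks and signs of the second item. It could therefore be true only if it were already contained in $\tau$. Hence the interpretation falsifies $F_\nu$. □

**Proof of Theorem 5.3.** There are at most $k2^{sk}$ scopes. So there are at most $k2^{sk}2^{kb}=2^{O(b)}$ violations, and they can be listed in time $2^{o(N)}$. Whether a term contains a filling can be checked chunk by chunk. By Lemma 5.2, we can test in time $2^{o(N)}$ whether a term is an implicant, and hence whether it is prime. Testing all $2^{n_0}$ interpretations gives the truth table.

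Let $p_0$ be the number of primes that contain a violation. Let $\tau$ be such a prime, containing the violation $\rho$. For each view not served by $\rho$, choose a certificate contained in $\tau$. The union of $\rho$ and these certificates is an implicant by Lemma 5.2, so it equals $\tau$.

At most $(1-\gamma)v+k$ views are not served by $\rho$. A view owns at most $n_0/v+b$ atoms, so it has at most $3^{n_0/v}2^{O(b)}$ certificates. The number of ways to choose $\rho$ and the certificates is therefore at most
$$2^{O(b)}\big(3^{n_0/v}2^{O(b)}\big)^{(1-\gamma)v+k}=2^{(1-\gamma)N+o(N)}.$$
Here we used $3^{n_0}=2^{N+o(N)}$, $v\to\infty$ and $bv=o(N)$. To compute $p_0$, enumerate these unions, keep those that are consistent and prime, and remove duplicates.

It remains to show that a prime containing no violation exists exactly when the system has a solution. Such a prime contains a filling of every view, and hence a code term for every chunk. The values of these code terms violate no constraint.

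Conversely, encode a solution by Lemma 5.1, using two disjoint sets in each block. The resulting term contains a filling of every view, so it is an implicant. All members of $\mathcal K$ have equal size, so this term contains only the chosen code term for each chunk. It therefore contains no violation, and neither does any prime that is a subset of it. □

**Proof of Theorem 6.1.** To *guess* a value means to try all possibilities, each of which contributes its own systems to the list. Put
$$\eta=\frac{1-2\gamma}{k},\qquad t=\lceil\log_{4/3}(1/\eta)\rceil,\qquad c=\frac{\eta}{400k(3k)^t},\qquad T=N^{1+c}.$$

*Step 1: placing the variables.* At most $kN^{1-c}$ variables occur in more than $N^{2c}$ monomials. Guess and substitute their values, at a cost of $2^{o(N)}$ possibilities.

Assign the remaining variables to chunks uniformly and $2k$-wise independently. The *pattern* of a monomial of degree $j\ge1$ is the sequence of chunks of its variables, taken in index order. For a fixed pattern of length $j$, the number of monomials having it has mean at most $T/2^{sj}$. Monomials without common variables have independent patterns, so the variance is at most $kTN^{2c}$. By Chebyshev's inequality, the number exceeds $2T/2^{sj}$ with probability at most $kN^{c-0.8}$. There are at most $kN^{0.1}$ patterns.

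Similarly, a chunk receives more than $w$ variables with probability at most $N^{-0.2}$, and there are at most $N^{0.1}$ chunks. So all these bounds hold together with probability $1-o(1)$.

A $2k$-wise independent sample space of size $N^{O(k)}$ is obtained by evaluating random polynomials of degree less than $2k$ over a field of size $2^{\lceil\log N\rceil}$ and keeping $s$ bits. Search this space for a successful placement. Fill each chunk up to $w$ with unused variables.

*Step 2: forming bundles.* A *track* $y$ selects one variable $y(u)$ from each chunk $u$. A *bundle* is an expression
$$\sum_{u\in G}\kappa(u)\prod_{i=1}^{j}y_i(u+d_i),\qquad 0\le j\le k,$$
with integer coefficients $\kappa(u)$, tracks $y_i$ and *offsets* $d_i\in G$. The *radius* of a sum of bundles is the largest weight of an offset in it.

Fix $j\ge1$, offsets $d_1=0,d_2,\dots,d_j$, and a positive integer $r\le2T/2^{sj}$. For each $u$, take the $r$th monomial with pattern $(u+d_1,\dots,u+d_j)$. If there is none, use arbitrary variables from these chunks with coefficient zero. These monomials form a bundle, because each map $u\mapsto u+d_i$ is a bijection.

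With one more bundle for the constant term, $\Phi$ is now a sum of $M$ bundles of radius at most $s$, where
$$M2^s\le2kT+2^s\le N^{1+2c}.$$

*Step 3: reducing the radius.* We perform $t$ rounds. At the start of round $i$, for $0\le i<t$, the current polynomial $\Phi$ is a sum of $M$ bundles with $M2^s\le N^{1+a}$, where $a=2c(3k)^i$. Let $L$ be the power of two with $N^{2a}\le L<2N^{2a}$. Since $2a\le\eta/(100k)$, we have $L\le2^{\eta s/8}$ for large $N$.

For every offset $d$ with $|d|>\eta s$, there is a subgroup $H\le G$ of order $L$ whose elements are supported inside the support of $d$ and satisfy
$$|d|/4\le|h|\le3|d|/4\qquad(h\in H\setminus\{0\}). \tag{1}$$
To see this, suppose that such a subgroup $H'$ of order at most $L/2$ has been built. Choose $h$ uniformly among the vectors supported inside $d$. By Hoeffding's inequality, some member of $h+H'$ has weight outside the interval in (1) with probability at most $2|H'|e^{-|d|/8}<1$. A successful $h$ is not in $H'$, since the zero vector has weight outside the interval. Adjoining it doubles the order. The search takes polynomial time because $|G|\le N$.

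For each factor $y(u+d)$ of each bundle with $|d|>\eta s$, take such an $H$. Guess a function $\sigma:G\to\{0,\dots,L\}$ that is constant on the cosets of $H$, and replace the factor by
$$\sigma(u+d)-\sum_{h\in H\setminus\{0\}}y(u+d+h).$$
Call the resulting polynomial $\widetilde\Phi$. Let $E$ be the sum, over all replaced factors, of
$$\sum_{u\in G}\Big(\sigma(u)-\sum_{h\in H}y(u+h)\Big)^2 .$$
The next polynomial is $\Phi'=\widetilde\Phi+BE$, where $B$ is one more than the sum of the absolute values of the coefficients of $\widetilde\Phi$. We check four properties.

- *Zeros are preserved.* If $E(x)=0$, then $\Phi'(x)=\Phi(x)$. Otherwise $E(x)\ge1$ and $\Phi'(x)>0$. For every Boolean $x$, some guess gives $E(x)=0$. So $\Phi$ has a Boolean zero exactly when some $\Phi'$ has one.
- *There are few guesses.* Their number is at most $(L+1)^{kM2^s/L}\le(L+1)^{kN^{1-a}}=2^{o(N)}$.
- *There are few bundles.* Each old bundle expands into at most $L^k$ bundles, with the values of $\sigma$ absorbed into the coefficients. Each sum of squares expands into at most $(L+1)^2$ bundles of degree at most two. The new number $M'$ satisfies
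$$M'2^s\le N^{1+a}\big(L^k+k(L+1)^2\big)\le N^{1+3ka}.$$
- *The radius decreases.* A replaced offset $d$ gives rise to offsets $0$, $h$ and $d+h$, with $h\in H\setminus\{0\}$. Since $|d+h|=|d|-|h|$, all have weight at most $3|d|/4$ by (1). Radius $R$ thus becomes at most $\max\{3R/4,\eta s\}$.

After $t$ rounds the radius is at most $\eta s$. As $t$ is constant, the coefficients still have absolute value $N^{O(1)}$, and the total number of guesses is $2^{o(N)}$.

*Step 4: forming the systems.* Group the monomials of the final polynomial by the set $J$ of chunks they involve:
$$\Phi=\Phi_\emptyset+\sum_{J\ne\emptyset}\Phi_J.$$
There are at most $kN^{0.1}$ nonempty sets $J$, and the values of each $\Phi_J$ lie in a known integer interval of length $N^{O(1)}$. Guess values $z_J$ in these intervals with $\sum_Jz_J=-\Phi_\emptyset$, and impose the constraints $\Phi_J=z_J$. This gives $2^{o(N)}$ systems, and their solutions together are exactly the Boolean zeros of $\Phi$.

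Use the $v=2s$ views $\{u:u_i=\epsilon\}$, for $1\le i\le s$ and $\epsilon\in\{0,1\}$. Every scope has the form $\{u+d_1,\dots,u+d_j\}$ with $j\le k$ and all $|d_i|\le\eta s$. Its members agree in at least $(1-k\eta)s=\gamma v$ coordinates, and each such coordinate gives a view containing the scope. □

**Proof of Theorem 6.2.** Place the variables arbitrarily in the chunks, adding unused variables as needed. Consider the sets $K=\{u\in G^+:u_i=\epsilon\}$, for $2\le i\le s$ and $\epsilon\in\{0,1\}$. For each such $K$ and each $j\le w$, guess $\sigma_{K,j}=\sum_{u\in K}x_{u,j}$. This takes $O(ws^2)=o(N)$ bits.

Call a factor $x_{u,j}$ of a monomial *bad* if $u\in G^+$ and the monomial also involves chunk $\bar u$. As the degree is at most three, there is then at most one $u'\in G^+\setminus\{u\}$ whose complement is involved in the monomial. Choose a set $K$ that contains $u$ and excludes this $u'$, if it exists. Replace the bad factor by
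$$\sigma_{K,j}-\sum_{y\in K\setminus\{u\}}x_{y,j}.$$
Each resulting monomial has fewer bad factors. After at most two such steps, no monomial involves a complementary pair of chunks.

Enforce the guesses by adding a large multiple of $\sum_{K,j}(\sigma_{K,j}-\sum_{u\in K}x_{u,j})^2$, as in Step 3 above. These new monomials involve only chunks in $G^+$. Now form systems as in Step 4. No scope contains a complementary pair.

A uniformly random view contains a given scope with probability at least $1/8$. Take $v=s^2$ independent views. By Hoeffding's inequality, some scope lies in fewer than $\gamma v$ of them with probability at most
$$3\cdot2^{3s}\exp\big(-2(1/8-\gamma)^2s^2\big)<1.$$
A suitable list can be found by exhaustive search in time $2^{O(2^ss^2)}=2^{o(N)}$. □

**Proof of Theorem 4.1.** Choose $0<\gamma<1/2$ in case (1), and $0<\gamma<1/8$ in case (2), so that
$$\theta<\lambda:=\min\{\alpha,\ \beta/(1-\gamma)\}.$$
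This choice does not depend on $k$.

Given a $\gamma$-visible system, compute $F$ and $p_0$ by Theorem 5.3. Let $A$ be the c-atom for $F\vee z$, where $z$ is a new atom. Add irrelevant atoms to bring its domain size to
$$n=1+\max\{n_0,\ \lceil\log(p_0+1)/\beta\rceil\}.$$
Then $2^{n-1}\le m\le2^n\le2^{N/\lambda+o(N)}$ and $p_0+1\le m^\beta$.

By Lemma 5.2 the empty term is not an implicant of $F$. So the primes of $A$ are those of $F$ together with $\{z\}$. If the system has no solution, then $p=p_0+1\le m^\beta$. Otherwise $p>p_0+1$.

Run the assumed algorithm on $A$, stopping it if it exceeds its $O^*(m^\theta)$ time bound. The system has no solution exactly when the algorithm finishes and returns $p_0+1$. Including the construction of $A$ and $p_0$, this takes time $2^{(1-2\delta)N+o(N)}$, where
$$1-2\delta=\max\{\theta/\lambda,\ 1-\gamma\}<1.$$
The constant $\delta$ does not depend on $k$.

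The number of falsified clauses of a Max-$k$-SAT instance is a multilinear integer polynomial of degree at most $k$, with at most $2^k$ monomials per clause. To find its minimum, subtract each possible value and test the result for a Boolean zero. This takes polynomially many tests.

In case (1), fix any $k\ge2$ and take $c$ from Theorem 6.1. For instances with at most $N^{1+c/2}$ clauses, each test reduces to $2^{o(N)}$ systems that are $\gamma$-visible. These instances are therefore solved in time $O(2^{(1-\delta)N})$, with the same $\delta$ for all $k$. This refutes Hypothesis S. In case (2), Theorem 6.2 gives the same time bound for all Max-3-SAT instances, which refutes Hypothesis D. □

**Proof of Theorem 4.3.** We may assume $\theta\ge1$. Follow the preceding proof with $\beta=1$ to obtain $A$ and $p_0$, and put $g=m-p_0-1\ge0$.

Take the following collections of subsets of $A_d$:

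- the collection $A_c$;
- $\lceil g/2\rceil$ copies of Example 3.1, each with 10 models and 12 primes;
- if $g$ is odd, one cube with two models, which has one prime.

Introduce $n+3$ new atoms. Assign a different even-sized subset of them to each collection, and add this subset to all members of that collection. There are $2^{n+2}$ such subsets, which is enough. Let $A'$ be the c-atom whose models are all the resulting sets.

Models from different collections differ in at least two atoms. A cube is connected under changes of a single atom, so every cube of $A'$ lies within one collection. The numbers $m'$ of models and $p'$ of primes of $A'$ are therefore sums over the collections. This gives $m'=O(m)$ and
$$p'-m'=p-m+g=p-(p_0+1).$$
Thus $p'\le m'$ exactly when the system has no solution. The assumed algorithm decides this in time $O^*(m^\theta)$, and the rest of the preceding proof applies unchanged. □
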